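\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{Th}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\def\pr{\mathrm{pr}}
\def\F{\mathcal F}
\def\X{\mathbf X}
\def\wh{\widehat}

\begin{document}

\begin{center}
{\Large\bf Organ allocation from mean residual life with evolving health: when a point system is asymptotically optimal for every supply}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Mean residual life regression has been proposed as a way to rank transplant candidates by the life they would gain. We ask whether any ranking computed from a patient's own prognosis can maximize the life gained by a whole waiting list. Patients arrive in a Poisson stream of rate $n$, organs of $K$ types arrive in Poisson streams of arbitrary constant rates, and health evolves as a general stochastic process, independently across patients. We assume a finite mean lifetime, bounded gains, and an expected cost of delay that is at most linear in the delay. From the gain we construct a nondecreasing score for each organ type. Suppose these scores rise in parallel, as they do for one organ type or for additive organ effects known at listing. Then an explicit point system that does not use the supply comes within $O(\sqrt{K/n})$ life-years per patient of the best dynamic policy, for every supply. No point system that ignores the supply has a better worst-case rate. Suppose instead that the scores are not parallel and the death hazard is positive. Then, once suitable patients with constant gains are added, every such point system loses a fixed amount under some supply, for all large $n$. Ranking by the gain itself fails in this sense even with one organ type, whenever a positive gain at listing can later increase.
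\end{abstract}

{\it Keywords:} Mean residual life, kidney transplant, optimal stopping, point system, waiting list.

\section{Introduction}

A kidney from a deceased donor must be placed quickly, and there are many candidates for each one. Allocation agencies therefore use point systems. Every compatible candidate receives a number computed from the candidate's record and the donor's characteristics, and the organ is offered in decreasing order of that number. The statistical question is what the number should be.

A natural answer is the difference between the expected residual lives with and without the transplant (Wolfe et al., 2008). Zhao et al.\ (2020, 2023) estimate this gain by semiparametric mean residual life regression with dimension reduction. They suggest giving priority to larger gains in order to get the most from each kidney. Their theory concerns estimation, and it leaves open whether this ranking, or any other, achieves that aim. There are two obstacles. A patient passed over today may be transplanted later, in a different state of health. Also, the best recipient of an organ depends on which other organs each candidate could obtain. Both depend on the supply, which a patient's record does not reveal.

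Waiting lists have been studied from several directions. Bertsimas et al.\ (2013) fit point systems to a given population of patients and donors, Akan et al.\ (2012) optimize a fluid model with changing health, and Zilberstein et al.\ (2026) learn corrections to the gain from registry data. The closest statistical work is that of Zou et al.\ (2020). For Poisson arrivals and Markov health, they bound the attainable life expectancy and show that the optimal set of transplant states grows with the supply. They evaluate the resulting strategy by simulation, and they also consider several organ types. For one organ type, this nesting of optimal sets is the idea behind our score, as it is behind the index of Whittle (1988). Such indices are not asymptotically optimal in general (Weber and Weiss, 1990). Gocmen et al.\ (2025) prove a square-root optimality gap for jobs with evolving costs and identical servers, using an index that contains a price computed from the arrival and service rates. When match values do not evolve randomly, waiting time can act as a price between types (Ding et al., 2021; Ashlagi et al., 2022), and He et al.\ (2026) give asymptotically optimal policies under abandonment. To our knowledge, no earlier work proves that a point system ignoring the supply is asymptotically optimal with both evolving health and heterogeneous organs, or determines when such a system exists.

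We settle both questions for a list with constant Poisson arrival rates, bounded gains and an at most linear cost of delay. No Markov structure is assumed. The quantity to rank by is a score whose expected value at death reproduces the gain whenever the score rises. If the scores for the different organ types rise in parallel, an explicit point system is within $O(\sqrt{K/n})$ of optimal for every supply (Theorem~\ref{th:opt}). Under a positive death hazard, parallelism is also necessary if the system must accommodate additional patients with constant gains (Theorem~\ref{th:no}). The criterion separates two classical forms of mean residual life regression. An additive organ effect, as in Chen (2007), satisfies it if known at listing. A multiplicative effect, as in Oakes and Dasu (1990), can violate it.

Section~\ref{sec:model} describes the waiting list, and Section~\ref{sec:score} constructs the score and the point system. Section~\ref{sec:theory} gives the conditions and the theorems. Section~\ref{sec:ex} works out two examples, Section~\ref{sec:data} treats estimated mean residual life functions, and Section~\ref{sec:disc} is a discussion. All proofs are in the Supplement.

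\section{Mean residual life on a waiting list}\label{sec:model}

Let $T>0$ be the time from listing to death without a transplant. A complete, right-continuous filtration $(\F_t)$, for which $T$ is a stopping time, describes what is known about the patient $t$ years after listing. On $\{T>t\}$, let $m_0(t)=E(T-t\mid\F_t)$, and let $m_1(t,k)$ be the expected residual life given $\F_t$ if an organ of type $k\in\{1,\dots,K\}$ is transplanted at $t$. Put
\[
G_t(k)=m_1(t,k)-m_0(t),\qquad Y_t=I(T>t),\qquad R_t(k)=Y_tG_t(k),
\]
with $Y_\infty=R_\infty=0$. We call $G$ the gain. In the model of Zhao et al.\ (2020), $m_0(t)=m(t,\boldsymbol\beta^{\rm T}\X)$ for baseline covariates $\X$. Compatibility is known at listing. Incompatible transplants are forbidden, and by convention their gain is zero. A \emph{plan} is a pair $(\sigma,k)$ consisting of a stopping time $\sigma\le\infty$ and an $\F_\sigma$-measurable organ type $k$.

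Patients are listed according to a Poisson process of rate $n$. Their untreated courses are independent draws from a law $P$, the \emph{case mix}. Organs of type $k$ arrive in an independent Poisson process of rate $\mu_k\ge0$, and $\mu=(\mu_1,\dots,\mu_K)$ is the \emph{supply}. An arriving organ is either transplanted at once or discarded. Patients leave the list at transplant or death.

A \emph{policy} is any allocation rule that does not see a patient's own future. Formally, the waiting time and organ type $(\theta_i,k_i)$ of patient $i$ must form a plan once we fix all arrival times, the courses of the other patients and any randomization. Here $\theta_i=\infty$ means no transplant. Starting from an empty list, the life gained per listed patient is
\[
W(\pi)=\limsup_{z\to\infty}\frac1{nz}\,E\sum_{i\text{ listed in }[0,z]}R_{i,\theta_i}(k_i),\qquad W^*=\sup_\pi W(\pi).
\]
The policies in the supremum may use $P$, $\mu$ and the state of the whole list. We call $W^*-W(\pi)$ the \emph{loss} of $\pi$.

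A \emph{point system} gives each patient points $b_t(k)$ that are progressively measurable with respect to that patient's own history and an optional lottery number. An organ of type $k$ goes to the compatible waiting patient with the most points, with ties broken by listing time. It is discarded if nobody has positive points. The formula for the points may depend on $n$ and $P$, but \emph{not on the supply}. The \emph{gain rule} is the point system $b=G$.

\section{A priority score and its point system}\label{sec:score}

\subsection{Exact scores}

A \emph{score} is a family of adapted, right-continuous, nondecreasing processes $A_t(k)$ with values in $[0,M]$, where $M$ bounds the gain. We require $A(k)$ to be continuous at $T$, constant afterwards, and zero for incompatible types. Let
\[
\sigma_k(a)=\inf\{t:A_t(k)>a\}.
\]
The times $\sigma_k(a)$ with $0\le a<A_T(k)$ are the \emph{rise times} of $A(k)$. They all precede $T$. A score is \emph{exact} if, almost surely and for each $k$,
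\begin{equation}\label{eq:exact}
G_t(k)\le E\{A_T(k)\mid\F_t\}\ \text{ for all }t<T,\quad\text{with equality at every rise time of }A(k).
\end{equation}
The right-continuous version of the martingale is used here.

\begin{Pro}\label{pro:exist}
Under Conditions \ref{c:bound} and \ref{c:delay} of Section~\ref{sec:theory}, an exact score exists. It is unique if Condition \ref{c:hazard} also holds.
\end{Pro}

This is a version of the representation of Bank and El Karoui (2004); see also El Karoui and Meziou (2008). We include a short proof for our setting. By (\ref{eq:exact}) and optional sampling, for $a\ge0$,
\begin{equation}\label{eq:one}
\sup_\sigma E\{R_\sigma(k)-aY_\sigma\}=E\{A_T(k)-a\}^+,
\end{equation}
and $\sigma_k(a)$ attains the supremum. Thus, if only type $k$ were available and each organ cost other patients $a$ life-years, one should transplant when the score first exceeds $a$.

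The score is explicit when only $\X$ and survival are observed. Suppose that $S(t)=\pr(T>t\mid\X)$ is continuous and strictly decreasing while positive, and that $G$ is bounded and continuous in $t$. Plot $S(t)G_t(k)$ against $S(t)$, and let $\Gamma_k$ be the least concave nondecreasing majorant of this curve on $[0,1]$. Then, with $\Gamma_k'$ the left derivative,
\begin{equation}\label{eq:major}
A_t(k)=\Gamma_k'\{S(t\wedge T)\}
\end{equation}
is exact. If $S$ and $m_1$ are continuously differentiable and the hazard $\lambda(t)$ is positive, the slope of the curve is
\begin{equation}\label{eq:local}
m_1(t,k)-\frac{1+\partial m_1(t,k)/\partial t}{\lambda(t)}.
\end{equation}
When (\ref{eq:local}) is nondecreasing in $t$, its positive part is the score. The wait-list hazard then takes the place of the wait-list mean residual life.

\subsection{Parallel scores}

A score is \emph{parallel} if, almost surely, for all $t,k,l$,
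\begin{equation}\label{eq:par}
A_t(k)>0\quad\Longrightarrow\quad A_T(k)-A_t(k)\ge A_T(l)-A_t(l).
\end{equation}
In particular, all positive components rise by equal amounts. Write
\[
\kappa_t=\max_kA_t(k),\qquad h_k=\kappa_T-A_T(k).
\]
With $d_t=\max_l\{A_T(l)-A_t(l)\}$, (\ref{eq:par}) says that $A_t(k)=\{A_T(k)-d_t\}^+$. It follows that $\kappa_t=\kappa_T-d_t$, and hence that (\ref{eq:par}) is equivalent to
\begin{equation}\label{eq:shift}
A_t(k)=(\kappa_t-h_k)^+\quad\text{for all }t,k.
\end{equation}
The offsets $h_k$ need not be known at listing. Every score is parallel when $K=1$.

\begin{Pro}\label{pro:add}
Assume \ref{c:bound} and \ref{c:delay}. If $m_1(t,k)=m_1^\circ(t)-h_k^\circ$ for all compatible $k$, where the $h^\circ_k$ are $\F_0$-measurable, then there is an exact parallel score.
\end{Pro}

This allows any compatibility pattern, any interaction between baseline covariates and organ type, and random evolution of both $m_1^\circ$ and $m_0$.

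\subsection{Construction of the point system}

Awarding $A_t(k)$ points directly would give a patient the first organ that the patient can win, even when another type would serve equally well and is less needed by others. We therefore release the points gradually, as in an ascending auction (Demange et al., 1986).

Fix $\delta>0$, put $v=M/\delta$, and review each patient at the waiting times $t_j=j\delta$, $j\ge0$. Set $\kappa_{t_{-1}}=0$. If $\kappa_{t_j}>\kappa_{t_{j-1}}$, a \emph{call} opens at $t_j$, during which
\begin{equation}\label{eq:rule}
b_t(k)=A_{t_j}(k)-\kappa_{t_j}+v(t-t_j),\qquad t_j\le t<t_j+\kappa_{t_j}/v.
\end{equation}
Outside calls, $b_t(k)=0$. So after each increase of the score, the points for all types climb at a common speed until they reach the score. We denote this point system by $\pi_{A,\delta}$. Apart from $\delta$ and $M$, it uses only the patient's own score.

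To cover estimated scores, define the error of a score by $e(A)=e_1+e_2$, where
\[
e_1=\sup E\{R_\sigma(k)-Y_\sigma A_T(k)\},\qquad e_2=\sup E\{Y_\sigma A_T(k)-R_\sigma(k)\}.
\]
The first supremum is over all plans. The second is over plans in which $\sigma$, when finite, is a rise time of $A(k)$. An exact score has $e(A)=0$.

\section{Optimality and its limits}\label{sec:theory}

We use the following regularity conditions, with constants $M,L>0$.

\begin{enumerate}[label=C\arabic*]
\item\label{c:bound} ({\itshape boundedness}) $E(T)<\infty$, and each $R(k)$ is adapted and right-continuous with left limits, with $|R_t(k)|\le M$.
\item\label{c:delay} ({\itshape cost of delay}) For every $u>0$, every plan $(\sigma,k)$ and every stopping time $\sigma'$ with $\sigma\le\sigma'\le\sigma+u$,
\[
E\{R_\sigma(k)-R_{\sigma'}(k)\}\le Lu.
\]
\item\label{c:hazard} ({\itshape positive hazard}) The process $I(T\le t)$ has compensator $\int_0^{t\wedge T}\lambda_s\,ds$ with $\lambda_s>0$.
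\end{enumerate}

Condition \ref{c:delay} counts deaths during the delay as well as deterioration. It allows jumps in health and puts no limit on how fast the gain may increase. With baseline covariates only, it holds if $S(t)G_t(k)$ is $L$-Lipschitz in $t$. Condition \ref{c:hazard} is needed only for uniqueness and for the converse.

\begin{Th}\label{th:opt}
Assume \ref{c:bound} and \ref{c:delay}, and let $A$ be a parallel score. For all $n,\delta>0$ and every supply,
\[
W^*-W(\pi_{A,\delta})\le e(A)+2L\delta+\frac{KM}{n\delta}.
\]
If $A$ is also exact and $\delta=\{KM/(2Ln)\}^{1/2}$, then
\[
\Phi-\sqrt{8KLM/n}\le W(\pi_{A,\delta})\le W^*\le\Phi,
\]
where
\[
\Phi=\inf_{c\in[0,\infty)^K}\Big\{\Psi(c)+\frac1n\sum_k\mu_kc_k\Big\},\qquad
\Psi(c)=E\max_k\{A_T(k)-c_k\}^+.
\]
\end{Th}

The bound does not involve the number of health states or the length of a lifetime. No fluid limit is used in the proof. We show instead that the average winning points, after a small adjustment, are prices $c_k$ that certify near optimality.

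For the converse, define a \emph{reference patient} to be one who is compatible with a single organ type, has a constant gain in $(0,M)$, and has an exponential untreated life with rate $L/M$. Reference patients are recognized at listing. They satisfy \ref{c:bound}--\ref{c:hazard}, and their exact score equals their gain and is parallel.

\begin{Th}\label{th:no}
Suppose that $P$ satisfies \ref{c:bound}--\ref{c:hazard} and that its exact score is not parallel. Then there are a mixture of $P$ with reference patients, three values of $\mu/n$, and $\varepsilon>0$ with the following property. For all sufficiently large $n$, every point system has loss at least $\varepsilon$ under one of the three supplies.
\end{Th}

The point systems in Theorem~\ref{th:no} may be tailored to the mixture and to $n$. Mixing preserves exactness and parallelism, so the two theorems together give a characterization.

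\begin{Cor}\label{cor:iff}
Under \ref{c:bound}--\ref{c:hazard}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every mixture of $P$ with reference patients, some sequence of point systems has loss tending to zero as $n\to\infty$, for every fixed value of $\mu/n$.
\item The exact score of $P$ is parallel.
\end{enumerate}
In that case, (\ref{eq:rule}) with the exact score and the $\delta$ of Theorem~\ref{th:opt} has loss at most $\sqrt{8KLM/n}$ for all these mixtures and all supplies.
\end{Cor}

We next consider the gain rule. For $K=1$, Theorem~\ref{th:opt} always provides an asymptotically optimal point system, but the gain rule need not be one.

\begin{Th}\label{th:gain}
Let $K=1$ and assume \ref{c:bound} and \ref{c:delay}. If $\pr(0<G_0<\sup_{t<T}G_t)>0$, then there is a mixture of $P$ with reference patients for which, with $\mu=n/2$, the loss of the gain rule stays bounded away from zero as $n\to\infty$.
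\end{Th}

Finally, the rate in Theorem~\ref{th:opt} cannot be improved.

\begin{Th}\label{th:rate}
There are absolute constants $c_0,n_0>0$ with the following property. Whenever $nM/(KL)\ge n_0$, there is a case mix satisfying \ref{c:bound}--\ref{c:hazard}, with a parallel exact score, for which every point system has loss at least $c_0\sqrt{KLM/n}$ under one of two supplies.
\end{Th}

\section{Examples}\label{sec:ex}

Both studies are exact calculations. In each, $T$ is uniform on $(0,10)$ and only survival is observed, so $m_0(t)=(10-t)/2$ and $1/\lambda(t)=10-t$.

\medskip\noindent{\bf Study 1:} Let $K=1$ and $m_1=5+g$ with $0<g\le5$. Then $G_t=g+t/2$, while (\ref{eq:local}) gives $A_t=(t+g-5)^+$. Let a quarter of the patients be of this kind, let the rest be reference patients with gain $g/2$, and let $\mu=n/2$. As $n\to\infty$,
\[
W(\text{gain rule})\to\frac{3g}8,\qquad W(\pi_{A,\delta})\to\Phi=\frac g4+\frac{(5+g/2)^2}{80},
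\]
with $\delta$ as in Theorem~\ref{th:opt}. For $g=1$ the limits are $0.375$ and about $0.628$ years. Their ratio tends to zero with $g$. The gain rule transplants the first group immediately and forfeits the years they could have lived before surgery.

\medskip\noindent{\bf Study 2:} Let $K=2$ and $m_1(t,1)=0.4(50-t)$, so that $A_t(1)=14+0.2t$. Compare two descriptions of an inferior organ, which agree at listing:
\[
\begin{array}{lll}
\text{additive:}& m_1(t,2)=m_1(t,1)-5, & A_t(2)=9+0.2t,\\
\text{multiplicative:}& m_1(t,2)=0.75\,m_1(t,1), & A_t(2)=8+0.4t.
\end{array}
\]
In the first case the scores are parallel and Theorem~\ref{th:opt} applies. In the second they are not, and Theorem~\ref{th:no} applies.

\section{Allocation with estimated mean residual life}\label{sec:data}

Suppose that only baseline covariates and survival are observed, that $S$ is continuous, and that \ref{c:bound} and \ref{c:delay} hold. Let $\wh S$ and $\wh G$ be fitted to an independent, possibly censored, registry sample, for instance by the index regressions of Zhao et al.\ (2020, 2023) with an additive organ term. We require the following of the fit. The function $\wh S$ is continuous and strictly decreasing on $[0,\infty)$, from 1 to the limit 0. The function $\wh G$ is continuous in $t$, bounded by $M$, and has additive organ effects as in Proposition~\ref{pro:add}. Interpolation and truncation can be used to meet the continuity and boundedness requirements.

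Compute the score of the best fitted organ type by (\ref{eq:major}) with $\wh S$ and $\wh G$. Subtract the fitted organ effects and take positive parts, as in (\ref{eq:shift}). Call the result $\wh A$.

\begin{Cor}\label{cor:est}
With $\delta$ as in Theorem~\ref{th:opt}, conditionally on the registry sample and for every supply,
\[
W^*-W(\pi_{\wh A,\delta})\le\sqrt{8KLM/n}+2E\sup_{t,k}|\wh S(t)\wh G_t(k)-S(t)G_t(k)|+2M\,E\sup_t|\wh S(t)-S(t)|,
\]
where the expectations are over the covariates of a new patient.
\end{Cor}

Although the score is a derivative, no derivative has to be estimated consistently. The true organ effect need not be additive here, since any misspecification is counted in the second term. That term also contains any error from the part of the lifetime beyond the end of follow-up, which censored data alone do not identify.

\section{Discussion}\label{sec:disc}

In the model studied here, mean residual life functions determine the right priority, but their difference is in general not that priority. The gain must first be converted into the score defined by (\ref{eq:exact}). Under \ref{c:bound}--\ref{c:hazard}, whether one point system can then serve every supply, in the sense of Corollary~\ref{cor:iff}, is decided by (\ref{eq:par}). This is a property of one patient's prognosis, so it can be examined with a fitted survival model and without simulating a waiting list.

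The results assume constant arrival rates, accepted offers and one transplant per patient. They also take total life gained as the only objective. In particular, (\ref{eq:rule}) makes a patient eligible only after the score has risen, which suits that objective but ignores equity. A rule for clinical use would have to address these matters as well.

\section*{Supplement}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Proofs of Propositions \ref{pro:exist} and \ref{pro:add} and of Equation (\ref{eq:major})}\label{s:exist}

We use the following classical theorem (El Karoui, 1981; Kobylanski and Quenez, 2012). Let $Z$ be bounded, adapted, right-continuous with left limits, and zero on $[T,\infty]$. Suppose that $\limsup_iEZ_{\sigma_i}\le EZ_\sigma$ whenever stopping times $\sigma_i$ increase to $\sigma$. Then there is a right-continuous process $\bar Z$, the Snell envelope, such that
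\[
\bar Z_\rho=\operatorname*{ess\,sup}_{\sigma\ge\rho}E(Z_\sigma\mid\F_\rho)
\]
for every stopping time $\rho$. The supremum is attained at the first $t\ge\rho$ with $\bar Z_t=Z_t$.

The theorem applies to $Z_t=\max_{k\in\mathcal B}\{R_t(k)-c_kY_t\}$ for any set $\mathcal B$ of types and any $c\ge0$. Indeed, put $\sigma_i'=\sigma\wedge(\sigma_i+u)$. Condition \ref{c:delay}, with the type that is best at $\sigma_i$, gives $EZ_{\sigma_i}\le EZ_{\sigma_i'}+Lu$. Almost surely $Z_{\sigma_i'}=Z_\sigma$ for large $i$. Let $i\to\infty$ and then $u\to0$. In particular,
\[
V_{\mathcal B}(c)=\sup\big[E\{R_\sigma(k)-c_kY_\sigma\}:(\sigma,k)\text{ a plan with }k\in\mathcal B\big]
\]
is attained.

\medskip\noindent{\it Existence.} Fix $k$ and drop it from the notation. For rational $a\ge0$, let $Z^a=R-aY$, and let $\tau_a(\rho)$ be the first $t\ge\rho$ with $\bar Z^a_t=Z^a_t$. The difference
\[
\bar Z_t^a-Z_t^a=\operatorname*{ess\,sup}_{\sigma\ge t}E\{R_\sigma-R_t+a(Y_t-Y_\sigma)\mid\F_t\}
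\]
is nondecreasing in $a$. By right-continuity this holds for all $t$ at once, so $\tau_a(\rho)$ is nondecreasing in $a$. Let $\xi(\rho)=\sup\{a:\tau_a(\rho)<T\}$, with $\sup\emptyset=0$. For $a>M$ we have $\bar Z^a=0>Z^a$ before $T$, so $\xi(\rho)\le M$.

For $a<a'$, using each optimal time in the other problem gives
\[
(a'-a)\,\pr\{\tau_{a'}(\rho)<T\mid\F_\rho\}\le\bar Z^a_\rho-\bar Z^{a'}_\rho\le(a'-a)\,\pr\{\tau_a(\rho)<T\mid\F_\rho\}.
\]
Summing over finer and finer partitions yields $\bar Z^0_\rho=E\{\xi(\rho)\mid\F_\rho\}$.

Write $\tau_a=\tau_a(0)$ and define $A_t=\sup\{a:\tau_a\le t,\ \tau_a<T\}$. This is a score, and $A_T=\xi(0)\ge\xi(\rho)$. Therefore $R_t\le\bar Z_t^0\le E(A_T\mid\F_t)$. On $\{\tau_a<T\}$ we have $\xi(\tau_a)=\xi(0)$, because $\tau_{a'}(\tau_a)=\tau_{a'}$ for $a'\ge a$. At time $\tau_a$ we also have $0\le\bar Z^0-R\le\bar Z^a-Z^a=0$. So (\ref{eq:exact}) holds with equality at each $\tau_a<T$. Every rise time is a nonincreasing limit of such times, and right-continuity extends the equality to it.

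\medskip\noindent{\it Uniqueness.} Under \ref{c:hazard}, any stopping times $\alpha,\beta$ satisfy
\[
\pr(\alpha<T\le\beta)=E\int I(\alpha<s\le\beta\wedge T)\lambda_s\,ds.
\]
Hence, almost surely,
\begin{equation}\label{eq:order}
\text{if }\{\alpha<T\}\subset\{\beta<T\},\text{ then }\beta\le\alpha\text{ on }\{\alpha<T\}.
\end{equation}
Let $A$ and $A'$ be exact, with passage times $\sigma(a)$ and $\sigma'(a)$, and suppose that $a>0$ is not an atom of $A_T$. By (\ref{eq:one}) and (\ref{eq:exact}), $E(A_T-a)^+\le E\{Y_{\sigma'(a)}(A_T-a)\}$. This forces $\{\sigma'(a)<T\}=\{A_T>a\}=\{\sigma(a)<T\}$. By (\ref{eq:order}), $\sigma(a)=\sigma'(a)$. Such values of $a$ are dense, so $A=A'$. \qed

\medskip\noindent{\it Proposition~\ref{pro:add}.} Normalize so that the smallest $h_k^\circ$ among compatible types is zero, and put $h_k^\circ=\infty$ for incompatible types. Let $\kappa$ be an exact score for a best type, which is known at listing. Put $A_t(k)=(\kappa_t-h^\circ_k)^+$, or $A=0$ if no type is compatible. For compatible $k$,
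\[
E\{A_T(k)\mid\F_t\}\ge E(\kappa_T\mid\F_t)-h_k^\circ\ge G_t(k).
\]
A rise time of $A(k)$ is a rise time of $\kappa$ at which $\kappa\ge h_k^\circ$, so both inequalities are equalities there. The score clearly satisfies (\ref{eq:par}). \qed

\medskip\noindent{\it Equation (\ref{eq:major}).} The curve extends continuously to the origin and lies below the line of slope $M$, so $\Gamma_k(0)=0$ and $0\le\Gamma_k'\le M$. Given $\X$, $S(T)$ is uniform. Hence $A(k)$ is almost surely continuous at $T$, and
\[
E\{A_T(k)Y_t\mid\X\}=\Gamma_k\{S(t)\}\ge S(t)G_t(k).
\]
Suppose the inequality is strict at $t$. If $t>0$, then $\Gamma_k$ is affine near $S(t)$. If $t=0$, then $\Gamma_k$ is constant near 1. In neither case is $t$ a rise time. \qed

\subsection{Two useful lemmas}

Extend the arrival processes to the whole time axis. Since $E(T)<\infty$, the patients who would be alive without any transplants form a stable infinite-server queue. This queue is empty at arbitrarily early and arbitrarily late times, and every list is empty at those times. Thus each point system defines a stationary list, with which the list started empty eventually agrees.

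By the Mecke formula for Poisson processes (Last and Penrose, 2017, Theorem 4.1), long-run averages over patients equal expectations for one additional, independent patient listed at time 0. We call this patient \emph{tagged}. Until the tagged patient is transplanted, the rest of the list evolves exactly as it would without that patient.

\begin{Lem}\label{lem:mono}
Run a point system twice on the same patients, the second time with additional organs. The second list is at all times contained in the first. In particular, anyone transplanted in the first run is transplanted in the second.
\end{Lem}

\noindent Proof: Start from a time when both lists are empty. Listings, deaths and additional organs preserve the inclusion. Suppose a common organ removes patient $i$ from the first list. If $i$ is on the second list, then $i$ ranks highest there too and is removed. \qed

\medskip
We will twice use the following fact. A birth and death chain with birth rate $\alpha$ and death rate $\beta+\lambda j$ in state $j\ge1$, where $\alpha>\beta$, satisfies
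\begin{equation}\label{eq:empty}
\pr(\text{empty})\le\lambda/(\alpha-\beta)
\end{equation}
in stationarity. This is because its stationary probabilities are nondecreasing for $0\le j\le(\alpha-\beta)/\lambda$.

\begin{Lem}\label{lem:ref}
Assume \ref{c:bound} and \ref{c:delay}, and fix $0<p<r<q$. Let a fraction $p$ of patients be drawn from $P$. Let the rest be reference patients, a fraction $q$ for each type $k$ in a set $\mathcal K$, with gain $c_k$. Let $\mu_k=rn$ for $k\in\mathcal B\subset\mathcal K$, and $\mu_k=0$ otherwise. Then, uniformly over point systems $\pi$, as $n\to\infty$,
\[
W^*-W(\pi)\ge p\big[V_{\mathcal B}(c)-E\{R_\theta(k)-c_kY_\theta\}\big]-o(1),
\]
where $(\theta,k)$ is the outcome under $\pi$ of a tagged patient drawn from $P$.
\end{Lem}

\noindent Proof: Charge $c_k$ for each organ of type $k$ used. A reference patient gains exactly the charge, so
\[
W(\pi)\le r\sum_{k\in\mathcal B}c_k+pE\{R_\theta(k)-c_kY_\theta\}.
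\]

Now take a plan $(\sigma,k)$ attaining $V_{\mathcal B}(c)$. Since $c>0$, it selects no incompatible organ before death. Consider the following policy. A patient from $P$ who is alive at $\sigma$ joins a first-come, first-served queue for type $k$. A patient who dies keeps the place, and the corresponding organ is discarded. An organ that finds this queue empty goes to a reference patient, if one is waiting.

The input to each queue is Poisson with intensity at most $pn$, so the mean delay is at most $1/\{(r-p)n\}$. By \ref{c:delay} and Markov's inequality, delay costs at most $Lu+2M/\{(r-p)nu\}$ per patient. This is $o(1)$ for $u=n^{-1/2}$. The number of waiting reference patients of a given type dominates the chain in (\ref{eq:empty}) with $\alpha=qn$ and $\beta=rn$, so it is zero with long-run probability $O(1/n)$. Hence $W^*\ge r\sum_{k\in\mathcal B}c_k+pV_{\mathcal B}(c)-o(1)$. \qed

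\subsection{Proof of Theorem \ref{th:opt}}

{\it Step 1: a bound for all policies.} For any $c\ge0$ and any plan,
\[
ER_\sigma(k)\le e_1+E\{Y_\sigma A_T(k)\}\le e_1+\Psi(c)+E(Y_\sigma c_k).
\]
Apply this to each patient listed in $[0,z]$. These patients use on average at most $\mu_kz+nE(T)$ organs of type $k$, where the second term accounts for those still waiting at $z$. Therefore
\begin{equation}\label{eq:upper}
W^*\le e_1+\Psi(c)+n^{-1}\sum_k\mu_kc_k.
\end{equation}

\noindent{\it Step 2: prices.} Consider the stationary list under $\pi_{A,\delta}$. Let $C_t(k)\in[0,M]$ be the largest number of points for type $k$ at calendar time $t$, before any organ arriving at $t$ is placed. Set $C_t(k)=0$ if nobody has positive points. For $\mu_k>0$, define the stationary process
\[
\Pi_t(k)=C_{t'}(k)+v(t-t'),
\]
where $t'$ is the last arrival of type $k$ at or before $t$. The variable $C_{-u}(k)$ does not depend on organs arriving at or after $-u$. The Mecke formula therefore gives
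\begin{equation}\label{eq:price}
c_k:=E\Pi_0(k)=\int_0^\infty\mu_ke^{-\mu_ku}\{EC_{-u}(k)+vu\}\,du=EC_0(k)+v/\mu_k.
\end{equation}
If $\mu_k=0$, put $c_k=M$.

Add a tagged patient. The processes $C$ and $\Pi$ continue to refer to the list without this patient. We keep computing the patient's points by (\ref{eq:rule}) even after death. Let $\theta$ be the first arrival time of an organ, of type $k^*$ say, with $b_\theta(k^*)>C_\theta(k^*)$, and let $\theta=\infty$ if there is none. Ties at positive points have probability zero, because all calls climb at speed $v$ and listing times are continuously distributed. Thus the patient is transplanted exactly when $\theta<T$, and
\[
W(\pi_{A,\delta})=ER_\theta(k^*).
\]

Let $B=b_\theta(k^*)$, with $B=0$ if $\theta=\infty$. Count the winning points per unit time, first by recipients and then by organs. This gives $nE(Y_\theta B)=\sum_k\mu_kEC_0(k)$. Since $B\ge0$, (\ref{eq:price}) yields
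\begin{equation}\label{eq:rev}
EB\ge n^{-1}\sum_k\mu_kc_k-Kv/n.
\end{equation}

\noindent{\it Step 3: the surplus of the tagged patient.} During a call opened at $t_j$, call $\ell=v(t-t_j)<\kappa_{t_j}$ its \emph{level}. By (\ref{eq:shift}), $b_t(k)=\ell-\min(h_k,\kappa_{t_j})$. So $b_t(k)$ is positive exactly when $\ell>h_k$, and it then equals $\ell-h_k$. If $\ell^*$ is the level at $\theta$, the surplus
\[
U=\{A_T(k^*)-B\}I(\theta<\infty)=(\kappa_T-\ell^*)I(\theta<\infty)
\]
is nonnegative.

For $0<a<\kappa_T$, let $j$ be the first index with $\kappa_{t_j}>a$. A call opens at $t_j$ and reaches level $a$ at time $s_a=t_j+a/v$. No level above $a$ is used up to that time. Fix $k$ with $\mu_k>0$, and suppose that $\Pi_{s_a}(k)+h_k<a$. The last arrival $t'\le s_a$ of type $k$ then has $v(s_a-t')<a$, so it falls within this call. The level at $t'$ is
\[
a-v(s_a-t')>C_{t'}(k)+h_k.
\]
Consequently $\theta\le t'$ and $\ell^*\le a$. We have shown that
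\[
U\ge\int_0^{\kappa_T}I\{\Pi_{s_a}(k)+h_k<a\}\,da.
\]

Condition on the entire untreated course $\omega$ of the tagged patient. This fixes $s_a$, $h_k$ and $\kappa_T$. The process $\Pi$ is stationary and independent of $\omega$, so each $\Pi_{s_a}(k)$ has the law of $\Pi_0(k)$. Hence
\[
E(U\mid\omega)\ge E[\{\kappa_T-h_k-\Pi_0(k)\}^+\mid\omega]\ge A_T(k)-c_k.
\]
The resulting inequality is trivial when $\mu_k=0$. It therefore holds for every $k$, and
\begin{equation}\label{eq:surplus}
EU\ge\Psi(c).
\end{equation}

\noindent{\it Step 4: from score to life gained.} Now fix the organ arrivals and the other patients instead. Let $\ell_j$ be the smallest $\ell\in[0,M)$ such that an organ of some type $k$ arrives at $t=t_j+\ell/v$ with $\ell>h_k+C_t(k)$. Put $\ell_j=\infty$ if there is none. Then $\theta$ falls in the first period $j^*$ for which
\[
\kappa_{t_{j^*}}>a^*:=\max(\ell_{j^*},\kappa_{t_{j^*-1}}).
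\]
Let $\rho=\inf\{t:\kappa_t>a^*\}$, with $\rho=\infty$ if $\theta=\infty$. When $\theta$ is finite, $t_{j^*-1}\le\rho\le t_{j^*}$, so $\rho\le\theta\le\rho+2\delta$. Also $h_{k^*}<a^*<\kappa_T$, so $\rho$ is a rise time of $A(k^*)$. In particular, $Y_\rho=I(\theta<\infty)$.

We check that $(\rho,k^*)$ is a plan. Whether $\ell_j<\kappa_s$, and if so the value of $\ell_j$ and its organ type, depend on the offsets only through $\min(h_k,\kappa_s)=\kappa_s-A_s(k)$. These quantities are $\F_s$-measurable. The event $\{\rho<t,\ j^*=j\}$ says that no earlier period succeeds and that $\kappa_s>\max(\ell_j,\kappa_{t_{j-1}})$ for some $s<t$ in $(t_{j-1},t_j]$. It therefore belongs to $\F_t$, and on it $\theta$ and $k^*$ are $\F_t$-measurable. By right-continuity of the filtration, $\rho$ is a stopping time and $(\theta,k^*)$ is $\F_\rho$-measurable. Since $\theta\ge\rho$, $\theta$ is a stopping time too.

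Apply \ref{c:delay} and the definition of $e_2$, and then average over what was fixed:
\[
W(\pi_{A,\delta})\ge ER_\rho(k^*)-2L\delta\ge E\{Y_\rho A_T(k^*)\}-e_2-2L\delta=EU+EB-e_2-2L\delta.
\]
By (\ref{eq:rev}) and (\ref{eq:surplus}),
\[
W(\pi_{A,\delta})\ge\Psi(c)+\frac1n\sum_k\mu_kc_k-e_2-2L\delta-\frac{KM}{n\delta}.
\]
Together with (\ref{eq:upper}), this proves both assertions. \qed

\medskip
Splitting welfare into surplus and payments is standard in auction theory (Syrgkanis and Tardos, 2013). Kleinberg et al.\ (2016) combine it with an index representation in a search problem.

\subsection{Proof of Theorem \ref{th:no}}

Since (\ref{eq:par}) fails and $A$ is right-continuous, there are two types, say 1 and 2, and a rational $t$ such that, with positive probability,
\[
A_t(1)>0,\qquad A_T(2)-A_t(2)>A_T(1)-A_t(1).
\]
Searching a countable dense set that contains no atom of $A_T(2)$, we find $c_1,c_2>0$ with $\pr\{A_T(2)=c_2\}=0$ for which
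\[
\mathcal E=\{c_1<A_t(1),\quad c_2>A_t(2),\quad A_T(2)-c_2>A_T(1)-c_1\}
\]
has positive probability. From now on only these two types are used. Write $V=V_{\{1,2\}}$ and $D(c)=\max_{k=1,2}\{A_T(k)-c_k\}$.

\medskip\noindent{\it Step 1: $V(c)<ED(c)^+$.} Let $(\sigma,k)$ attain $V(c)$. By (\ref{eq:exact}),
\[
V(c)\le E[Y_\sigma\{A_T(k)-c_k\}]\le ED(c)^+.
\]
If the two ends were equal, then $Y_\sigma\{A_T(k)-c_k\}=D(c)^+$ almost surely. This would imply, up to null sets,
\[
\{\sigma_1(c_1)<T\}\subset\{\sigma<T\},\qquad
\{\sigma<T,\ k=2\}\subset\{\sigma_2(c_2)<T\}.
\]
Apply (\ref{eq:order}) to both inclusions, in the second case with $\sigma$ replaced by $\infty$ on $\{k=1\}$. On $\mathcal E$, $D(c)$ is positive and is attained only by type 2, so $\sigma<T$ and $k=2$. Hence $\sigma_2(c_2)\le\sigma\le\sigma_1(c_1)\le t$ on $\mathcal E$. This gives $A_t(2)\ge c_2$ on $\mathcal E$, a contradiction.

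\medskip\noindent{\it Step 2: choice of the reference gains.} Let $\mathbf 1=(1,1)$ and $0<\eta<ED(c)^+-V(c)$. We claim that for some integer $i\ge1$, the vector $c'=c+i\eta\mathbf 1$ satisfies
\begin{equation}\label{eq:bad}
V(c'-\eta\mathbf 1)-V(c')<\eta\,\pr\{D(c')>0\}.
\end{equation}
Otherwise, summing over $i$ would give $V(c)\ge\eta\sum_{i\ge1}\pr\{D(c)>i\eta\}\ge ED(c)^+-\eta$.

Both coordinates of $c'$ are below $M$. For if, say, $c_2'\ge M$, then $V(c')=E\{A_T(1)-c_1'\}^+$ and $V(c'-\eta\mathbf 1)\ge E\{A_T(1)-c_1'+\eta\}^+$ by (\ref{eq:one}), and these contradict (\ref{eq:bad}).

\medskip\noindent{\it Step 3: three supplies.} Use Lemma~\ref{lem:ref} with reference gains $c'$, with $(p,r,q)=(1/7,2/7,3/7)$, and with $\mathcal B=\{1\}$, $\{2\}$ and $\{1,2\}$. Suppose that, along some sequence $n\to\infty$, there are point systems whose losses under all three supplies tend to zero. For each supply, the tagged patient from $P$ then satisfies
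\[
E\{R_\theta(k)-c_k'Y_\theta\}\to V_{\mathcal B}(c').
\]

For $\mathcal B=\{k\}$, (\ref{eq:exact}) and (\ref{eq:one}) give $E[Y_\theta\{A_T(k)-c_k'\}]\to E\{A_T(k)-c_k'\}^+$. It follows that
\[
\pr\{A_T(k)>c_k',\ \text{no transplant}\}\to0.
\]
By Lemma~\ref{lem:mono}, the same holds for $k=1,2$ when both types are supplied. Under that supply, therefore, $\liminf EY_\theta\ge\pr\{D(c')>0\}$. But
\[
V(c'-\eta\mathbf 1)\ge E\{R_\theta(k)-c_k'Y_\theta\}+\eta EY_\theta,
\]
and passing to the limit contradicts (\ref{eq:bad}). \qed

\subsection{Proof of Theorem \ref{th:gain} and of the limits in Study 1}

For $c\in(0,M)$, let
\[
\Delta(c)=E[\{(A_T-c)^+-(G_0-c)\}I(G_0>c)].
\]
By (\ref{eq:exact}), the integrand has nonnegative conditional mean given $\F_0$. Suppose that $\Delta(c)=0$ for all rational $c$. Letting $c\uparrow G_0$ gives $E\{(A_T-G_0)^+\mid\F_0\}=0$ on $\{G_0>0\}$. On that event, $G_t\le E(A_T\mid\F_t)\le G_0$ for all $t<T$, contrary to the hypothesis. So we may fix $c$ with $\Delta(c)>0$.

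Use Lemma~\ref{lem:ref} with reference gain $c$, $p<1/2$, $r=1/2$ and $q=1-p$. Fix $u>0$ and consider the list without the tagged patient. On average, at most $pnu$ organs in $[0,u]$ go to patients from $P$. At least $nu/4$ organs arrive in that interval with probability tending to one. So with probability at least $1-4p-o(1)$, some organ in $[0,u]$ goes to a reference patient or is discarded. In that case the tagged patient is transplanted by time $u$, provided that $R_t>c$ on $[0,u]$.

Let $n\to\infty$ and then $u\to0$. Right-continuity gives
\[
\limsup_nE\{(R_\theta-cY_\theta)I(G_0>c)\}\le E\{(G_0-c)I(G_0>c)\}+4Mp.
\]
On $\{G_0\le c\}$, (\ref{eq:exact}) bounds the corresponding expectation by $E\{(A_T-c)^+I(G_0\le c)\}$. By Lemma~\ref{lem:ref} and (\ref{eq:one}), the loss has lower limit at least $p\{\Delta(c)-4Mp\}$. This is positive for small $p$. \qed

\medskip
In Study 1, the first group always outranks the reference patients under the gain rule. Its number on the list is dominated by an $M/M/1$ queue with load $1/2$, so by Little's law its mean time on the list is at most $4/n$. It therefore contributes $g/4$ in the limit. By (\ref{eq:empty}), almost all other organs go to reference patients, who contribute $g/8$. The function minimized in $\Phi$ is
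\[
\tfrac14E(A_T-c)^++\tfrac34(g/2-c)^++\tfrac12c,
\]
where $A_T$ refers to the first group. Its minimum is at $c=g/2$, which gives the stated value.

\subsection{Proof of Theorem \ref{th:rate}}

Put $N=n/K$, $\lambda=L/M$ and $\gamma=2^{-10}$. Each patient is compatible with one type, so the list splits into $K$ separate lists. In each, two classes arrive at rate $N/2$ apiece. Class 1 has constant gain $M$ and hazard $\gamma\lambda$. Class 2 has constant gain $M/2$ and hazard $\lambda$. Conditions \ref{c:bound}--\ref{c:hazard} hold, and the exact score is constant in time, hence parallel. The supply of every type is either $3N/4$ (low) or $N$ (high).

Consider one list in stationarity. Let $Q_1,Q_2$ be the class counts, $Q=Q_1+Q_2$, and $w$ the rate of discarded organs. The current death rate is $H=\gamma\lambda Q_1+\lambda Q_2$.

\medskip\noindent{\it Low supply.} Life is gained at rate $(M/2)(5N/4-w-\gamma\lambda EQ_1)$. Priority to class 1 gives $EQ_1\le2$ by comparison with an $M/M/1$ queue, and $w\le3\lambda$ by (\ref{eq:empty}). A point system thus falls short of this policy at a rate of at least
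\begin{equation}\label{eq:low}
(M/2)(\gamma\lambda EQ_1-5\lambda).
\end{equation}

\noindent{\it High supply.} Flow balance gives $EH=w$. The rate of life gained therefore lies between $3MN/4-Mw$ and $3MN/4-Mw/2$.

Under priority to class 2, with discards only when the list is empty, we have $EQ_2\le1$. The zero mean drift of $Q^2$ gives $E(QH)=N$, so $\gamma\lambda EQ^2\le N$. Hence $w\le\sqrt{\gamma\lambda N}+\lambda$ for this policy.

For a point system, let $m=\lfloor2EQ\rfloor+1$ and $f(j)=\{(m-j)^+\}^2$. Deaths can only increase $f(Q)$, and $0\le f(j-1)-f(j)\le2m+1$ for $j\ge0$. The zero mean drift of $f(Q)$ gives
\[
(2m+1)w\ge NE\{f(Q+1)-2f(Q)+f(Q-1)\}\ge2N\pr(Q<m)\ge N.
\]
So $w(4EQ+3)\ge N$. Also $EQ_2\le w/\lambda$. If $N\ge\lambda$ and $EQ_1\le\sqrt{N/\lambda}$, these inequalities imply $w\ge\sqrt{\lambda N}/8$. The point system then falls short of priority to class 2 at a rate of at least $M(\sqrt{\lambda N}/32-\lambda)$.

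If instead $EQ_1>\sqrt{N/\lambda}$ under high supply, the same holds under low supply by Lemma~\ref{lem:mono}, and (\ref{eq:low}) applies.

\medskip
When $N/\lambda=nM/(KL)$ exceeds an absolute constant, each list therefore falls short at a rate of at least $2^{-12}M\sqrt{\lambda N}$ under one of the two supplies. One supply serves for at least half the lists. Replacing the point system by the better policy on those lists increases $W$ by at least $2^{-13}\sqrt{KLM/n}$. \qed

\subsection{Proof of Corollary \ref{cor:est}}

Given $\X$, write $\wh A_t(k)=a_k(t\wedge T)$, where $a_k$ is deterministic and nondecreasing with values in $[0,M]$. Since $S$ is continuous, $\wh A$ is a parallel score. By Section~\ref{s:exist} applied to the fitted model,
\[
\int_t^\infty a_k\,d(1-\wh S)\ge\wh S(t)\wh G_t(k),
\]
with equality at rise times. As a function of $u$, $a_k(u)I(u>t)$ is an integral over $[0,M]$ of indicators of half-lines. Replacing $\wh S$ by $S$ in the integral therefore changes it by at most $M\sup|\wh S-S|$, and the new integral is $E\{Y_t\wh A_T(k)\mid\X\}$.

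In this filtration, any plan agrees before death with a time and a type that are functions of $\X$. Hence each of $e_1$ and $e_2$ is at most
\[
E\sup_{t,k}|\wh S(t)\wh G_t(k)-S(t)G_t(k)|+M\,E\sup_t|\wh S(t)-S(t)|.
\]
Theorem~\ref{th:opt} completes the proof. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Akan, M., Alagoz, O., Ata, B., Erenay, F. S. and Said, A. (2012). A broader view of designing the liver allocation system. {\it Operations Research} 60.
\item Ashlagi, I., Leshno, J., Qian, P. and Saberi, A. (2022). Price discovery in waiting lists: a connection to stochastic gradient descent. Working paper.
\item Bank, P. and El Karoui, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. {\it Annals of Probability} 32.
\item Bertsimas, D., Farias, V. F. and Trichakis, N. (2013). Fairness, efficiency, and flexibility in organ allocation for kidney transplantation. {\it Operations Research} 61.
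\item Chen, Y. Q. (2007). Additive expectancy regression. {\it Journal of the American Statistical Association} 102.
\item Demange, G., Gale, D. and Sotomayor, M. (1986). Multi-item auctions. {\it Journal of Political Economy} 94.
\item Ding, Y., McCormick, S. T. and Nagarajan, M. (2021). A fluid model for one-sided bipartite matching queues with match-dependent rewards. {\it Operations Research} 69.
\item El Karoui, N. (1981). Les aspects probabilistes du contr\^ole stochastique. {\it Lecture Notes in Mathematics} 876. Springer.
\item El Karoui, N. and Meziou, A. (2008). Max-plus decomposition of supermartingales and convex order. Application to American options and portfolio insurance. {\it Annals of Probability} 36.
\item Gocmen, C., Lykouris, T., Sinha, D. and Weng, W. (2025). Scheduling in queueing systems with uncertain and evolving holding costs. arXiv:2505.21331.
\item He, S., Wei, Y. and Xu, J. (2026). Longest-queue policies in dynamic matching with abandonments. arXiv:2611.01431.
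\item Kleinberg, R., Waggoner, B. and Weyl, E. G. (2016). Descending price optimally coordinates search. {\it ACM Conference on Economics and Computation}.
\item Kobylanski, M. and Quenez, M.-C. (2012). Optimal stopping time problem in a general framework. {\it Electronic Journal of Probability} 17.
\item Last, G. and Penrose, M. (2017). {\it Lectures on the Poisson Process}. Cambridge University Press.
\item Oakes, D. and Dasu, T. (1990). A note on residual life. {\it Biometrika} 77.
\item Syrgkanis, V. and Tardos, \'E. (2013). Composable and efficient mechanisms. {\it ACM Symposium on Theory of Computing}.
\item Weber, R. R. and Weiss, G. (1990). On an index policy for restless bandits. {\it Journal of Applied Probability} 27.
\item Whittle, P. (1988). Restless bandits: activity allocation in a changing world. {\it Journal of Applied Probability} 25A.
\item Wolfe, R. A. et al.\ (2008). Calculating life years from transplant (LYFT): methods for kidney and kidney-pancreas candidates. {\it American Journal of Transplantation} 8.
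\item Zhao, G., Ma, Y., Lin, H. and Li, Y. (2020). Semiparametric regression of mean residual life with censoring and covariate dimension reduction. arXiv:2011.04067.
\item Zhao, G., Ma, Y., Lin, H. and Li, Y. (2023). Evaluation of transplant benefits with the U.S. Scientific Registry of Transplant Recipients by semiparametric regression of mean residual life. arXiv:2310.10048.
\item Zilberstein, I., Anagnostides, I., Sollie, Z. W., Kilic, A. and Sandholm, T. (2026). Learning potentials for dynamic matching and application to heart transplantation. arXiv:2602.08878.
\item Zou, J., Lederer, D. J. and Rabinowitz, D. (2020). Efficiency in lung transplant allocation strategies. {\it Annals of Applied Statistics} 14, 1088--1121.
\end{list}

\end{document}
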